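# Independent transfers in the current of the Dyson gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the time-integrated current in the equilibrium Dyson gas is distributed as a sum of independent single-particle transfers. For the infinite gas, obtained as the limit of large rings, we prove that it is, at every inverse temperature $\beta>0$ and at every time. The same holds for a moving observer. Consequently, the position of a particle tagged by its initial rank is distributed as an order statistic of independent random variables. The proof maps the two-time problem onto a system of elliptic equations, whose solution we show to be zero-free by a maximum principle. We also find the long-time density of the transfer probabilities. It gives the variance $\frac{2}{\pi^2\beta}\log T$ to leading order and shows that all higher cumulants are $o(\log T)$, contrary to a hydrodynamic prediction.

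## I. Introduction

The charge carried by free fermions through a two-terminal conductor is distributed as a sum of independent events, each transferring one particle [1]. Equivalently, its generating function $\langle z^J\rangle$ vanishes only on the negative real axis. Interactions can push the zeros into the complex plane, and this has been proposed as a way to detect them [2]. Among classical interacting systems, the symmetric exclusion process has a factorization of this kind [3].

The Dyson gas [4] consists of Brownian particles with logarithmic repulsion at inverse temperature $\beta$. It maps to free fermions only at $\beta=2$. At that value, Spohn [5] established the logarithmic growth of fluctuations, and fine space-time asymptotics are now available [6]. Dandekar, Krapivsky and Mallick [7] treated general $\beta$ by macroscopic fluctuation theory. For equilibrium (annealed) initial conditions and large dimensionless time $T$, they predicted
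$$
\langle J^2\rangle\simeq\frac{2\log T}{\pi^2\beta},\qquad 
\langle J^{2m}\rangle_c\simeq\frac{(m-2)!}{\pi^2\beta}\Big(-\frac{4\log T}{\pi^2\beta}\Big)^{m-1}\quad(m\ge2).\tag{1}
$$
Here we ask whether the annealed current reveals the interaction by failing to factorize into independent transfers. Equation (1) would imply that it does, because the cumulants of a sum of independent transfers are bounded by multiples of its variance.

The closest earlier results concern a single time. Particle counts in Hermitian determinantal processes are sums of independent Bernoulli variables [8]. Nikeghbali [9] recently proved this for half-line counts in $\beta$-ensembles and interval counts in the $\mathrm{Sine}_\beta$ process, for every $\beta>0$. He also represented individual eigenvalues as order statistics of independent variables, and found asymptotically uniform laws for the Bernoulli parameters. The static cumulants on the circle were determined in [10]. The current, however, depends on the joint law of the gas at two times. Conditioning on the initial configuration does not reduce it to a one-time problem, since a mixture of Bernoulli sums is generally not a Bernoulli sum.

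We show that the factorization holds in the infinite gas for every $\beta>0$, between any two space-time points. It follows that the variance in (1) is correct for this gas and the higher cumulants are not.

The paper is organized as follows. Section II defines the model and states the results. Section III introduces a dual function of $n$ angles, which obeys one elliptic equation per angle. In Sec. IV we locate its zeros and recover the current as $n\to\infty$. Section V treats long times, and Sec. VI lists open questions. Technical derivations are in the appendices.

## II. Dyson gas on a ring

Take $N$ particles at density $\rho_0$, with interaction strength $g$ and diffusion coefficient $D$. Put $\beta=g/D$, $\theta=\beta/2$ and $T=g\rho_0^2t$. In units where $\rho_0=g=1$,
$$
dx_i=\frac{\pi}{N}\sum_{j\ne i}\cot\frac{\pi(x_i-x_j)}{N}\,dT+\sqrt{2D}\,dB_i .
$$
The ordered solution exists for every $\beta>0$ [11]. We start it at equilibrium, so the points $u_j=e^{\mathrm i\eta_j}$, with $\eta_j=2\pi x_j/N$, have the law $\mu_N\propto\prod_{i<j}|u_i-u_j|^\beta d\eta$. Throughout, *the infinite gas* means the limit $N\to\infty$ at fixed $T$. (Reference [7] regularizes with a shallow trap instead of a ring.)

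Extend the configuration by $x_{k+N}=x_k+N$ and label it so that $x_0(0)\le0<x_1(0)$. Define
$$
H_N(y,T)=\max\{k:\ x_k(T)\le y\}.
$$
Then $-H_N(y,T)$ is the current past an observer who moves from $0$ to $y$. The current through the origin is $J_N=-H_N(0,T)$.

Let $(p_k)_{k\in\mathbb Z}$ be a nonincreasing sequence in $[0,1]$ with $\sum_{k\ge1}p_k+\sum_{k\le0}(1-p_k)<\infty$. Let $\xi_k\in\{0,1\}$ be independent with means $p_k$. We say that $H=\sum_{k\ge1}\xi_k-\sum_{k\le0}(1-\xi_k)$ has a *Bernoulli law*. Its generating function is
$$
\langle z^H\rangle=\prod_{k\ge1}(1-p_k+p_kz)\prod_{k\le0}\big(p_k+(1-p_k)z^{-1}\big).\tag{2}
$$
The law determines the sequence: the zeros fix it up to a shift of the index, and the mean fixes the shift.

**Theorem 1.** *Let $\beta>0$, $T\ge0$ and $y\in\mathbb R$. As $N\to\infty$, $H_N(y,T)$ converges in law to a variable $H(y,T)$ with a Bernoulli law. Each parameter $p_k(y,T)$ is a continuous distribution function of $y$. At $y=0$ one has $p_{1-k}=1-p_k$, and the current $J=-H(0,T)$ satisfies*
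$$
\langle z^J\rangle=\prod_{k\ge1}\Big[1+p_k(1-p_k)\big(z+z^{-1}-2\big)\Big].\tag{3}
$$

The case $T=0$ is contained in [9, Theorem 1.5].

Theorem 1 also describes a particle tagged by its rank. Take independent variables $Z_j$ with distribution functions $p_j(\cdot,T)$, and define their order statistics by
$$
Z_{(k)}=\inf\big\{y:\ \#\{j\ge1:Z_j\le y\}-\#\{j\le0:Z_j>y\}\ge k\big\}.
$$
Since $x_k(T)\le y$ exactly when $H_N(y,T)\ge k$, *for each fixed $k$ the position $x_k(T)$ converges in law to $Z_{(k)}$.*

**Theorem 2.** *Fix $\beta>0$ and let $p_k=p_k(0,T)$. As $T\to\infty$,*
$$
\nu_T:=\frac{\pi^2\beta}{2\log T}\sum_{k\in\mathbb Z}p_k(1-p_k)\,\delta_{p_k}
$$
*converges weakly to Lebesgue measure on $[0,1]$. The current in the infinite gas satisfies*
$$
\sigma^2:=\langle J^2\rangle\sim\frac{2\log T}{\pi^2\beta},\qquad \langle J^n\rangle_c=o(\log T)\quad(n\ge3),\tag{4}
$$
$$
\sup_{j\in\mathbb Z}\Big|\mathrm{Prob}(J=j)-\frac{e^{-j^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\Big|=O\Big(\frac1{\log T}\Big).\tag{5}
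$$

## III. Dual description of the current

### A. Spectral representation

Write $z=e^{2\pi\mathrm i\alpha}$ with $|\alpha|\le\frac12$. For $\lambda_1\ge\dots\ge\lambda_n$ in $\mathbb Z+\alpha$, set
$$
\Omega_\lambda(\eta)=e^{\mathrm i\alpha\sum_j\eta_j}\frac{P_{\lambda-\alpha}(u_1,\dots,u_n)}{P_{\lambda-\alpha}(1,\dots,1)},\qquad 
\ell_i=\lambda_i+\tfrac\theta2(n+1-2i),\qquad c=1+\tfrac\theta2(n-1).
$$
Here $P_\kappa$ are the Jack Laurent polynomials, orthogonal for $\mu_n$. We use the following standard facts [12].

**(J1)** $\Omega_\lambda$ is a convex combination of waves $e^{\mathrm i\nu\cdot\eta}$ with $\sum\nu_i=\sum\lambda_i$ and $\max|\nu_i|\le\max|\lambda_i|$.

**(J2)** The $\Omega_\lambda$ form an orthogonal basis of the symmetric, $\mu_n$-square-integrable functions that are multiplied by $z$ under $\eta_j\to\eta_j+2\pi$. The norm formula gives
$$
d_\lambda:=\|\Omega_\lambda\|^{-2}=C_{n,\theta}\prod_{i<j}\frac{\Gamma(\ell_i-\ell_j+1)\Gamma(\ell_i-\ell_j+\theta)}{\Gamma(\ell_i-\ell_j)\Gamma(\ell_i-\ell_j+1-\theta)} .
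$$

**(J3)** $\mathcal G\Omega_\lambda=-\mathcal E_\lambda\Omega_\lambda$, where
$$
\mathcal G=\sum_i\partial_i^2+\theta\sum_{i\ne j}\cot\frac{\eta_i-\eta_j}2\,\partial_i,\qquad 
\mathcal E_\lambda=\sum_i\lambda_i^2+\theta\sum_{i<j}(\lambda_i-\lambda_j).
$$

**(J4)** The restriction of $\Omega_\lambda$ to $\eta_n=0$ is a convex combination of the $\Omega_\kappa$ in $n-1$ variables, with $\kappa$ interlacing $\lambda$ (branching rule). For the elementary symmetric polynomials $e_r$, the product $\binom nr^{-1}e_r(u^{\pm1})\Omega_\lambda$ is a convex combination of $\Omega_\kappa$ with $|\kappa_i-\lambda_i|\le1$ (Pieri rule).

**(J5)** Kadell's integral [13] reads
$$
\int_{[-\pi,\pi]^n}\Omega_\lambda\,d\mu_n=\prod_{i=1}^n\frac{\Gamma(1+\theta(i-1))^2}{\Gamma(c+\ell_i)\Gamma(c-\ell_i)}=:I_\lambda .
$$

The function $\chi(\eta)=z^{\sum_j\lfloor\eta_j/2\pi+1/2\rfloor}$ has modulus one and equals $1$ on $[-\pi,\pi)^n$. By Parseval's identity, the numbers
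$$
w_\lambda=d_\lambda I_\lambda^2
$$
form a probability distribution. It is one of the measures studied by Olshanski [14].

Now take $n=N$ and place the origin at angle $\pi$. Almost surely,
$$
z^{H_N(y,T)}=\chi(\eta(0))\,\overline{\chi(\eta(T)-2\pi y/N)},
$$
where the shift acts on every coordinate. The angles have generator $(4\pi^2/\beta N^2)\mathcal G$. Expanding $\chi$ therefore gives
$$
\langle z^{H_N(y,T)}\rangle=\sum_\lambda w_\lambda\,e^{2\pi\mathrm i y\,m_\lambda-2\pi^2T\,v_\lambda},\qquad 
m_\lambda=\frac1N\sum_i\lambda_i,\quad v_\lambda=\frac{\mathcal E_\lambda}{\theta N^2}.\tag{6}
$$

### B. Governing equations

The zeros are not visible in (6). We keep the weights and replace the exponential by a Jack polynomial:
$$
F_n(\eta;z)=\sum_\lambda w_\lambda\,\Omega_\lambda(\eta),\qquad F_0=1.
$$
By (J1), $F_n$ is continuous on $\mathbb R^n$. It is symmetric, and it is multiplied by $z$ under $\eta_j\to\eta_j+2\pi$.

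Put $X(s)=-\cot(s/2)$, which increases from $-\infty$ to $+\infty$ on $[0,2\pi]$, and define
$$
\mathcal L_i=\partial_i^2+\theta\sum_{j\ne i}\frac{X'(\eta_i)}{X(\eta_i)-X(\eta_j)}\,(\partial_i-\partial_j).
$$
On a smooth function symmetric in $\eta_i$ and $\eta_j$, the $j$th summand extends continuously to $\eta_i=\eta_j$, where it equals $\frac12(\partial_i-\partial_j)^2$.

Appendix A proves that $F_n$ is smooth in $(0,2\pi)^n$ and solves the boundary-value problem
$$
\mathcal L_iF_n=0\qquad(i=1,\dots,n),\tag{7}
$$
$$
F_n(\eta',0)=F_{n-1}(\eta'),\qquad F_n(\eta',2\pi)=zF_{n-1}(\eta'),\tag{8}
$$
where $\eta'=(\eta_1,\dots,\eta_{n-1})$. The first relation in (8) is the consistency property underlying the construction in [14]. System (7) is of the hypergeometric type studied by Kaneko [15]. What matters below is that each variable has its own equation.

## IV. Zeros of the generating function

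### A. A maximum principle

Call a continuous symmetric function $S$ on the cube $[0,2\pi]^n$ a *solution with drift* if the following holds on every open face, including the interior. The function is smooth there, and $(\mathcal L_i+b_i\partial_i)S=0$ for each coordinate $i$ that is free on the face. The sum in $\mathcal L_i$ runs over the free coordinates, and the $b_i$ are real continuous functions on the face.

**Lemma.** *A real solution with drift that is nondecreasing on the vertices of the cube is nondecreasing in each variable.*

We combine two classical devices: doubling of variables [16] and Hopf's exponential barrier. The latter is used in the following form.

$(*)$ Let a continuous function $\Lambda_0$ on a compact set be maximal at $P$. Let $\psi$ be continuous, zero at $P$, and negative at all other maximizers. Then, for fixed $M>0$, the maximizers of $\Lambda_0+\epsilon e^{M\psi}$ tend to $P$ as $\epsilon\downarrow0$.

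Indeed, any limit point maximizes $\Lambda_0$ and has $\psi\ge0$.

*Proof of the lemma.* Suppose that $S(\eta)-S(\zeta)$ has a positive maximum over pairs with $\eta\le\zeta$ coordinatewise. Among the maximizers, choose $(\eta^*,\zeta^*)$ with the largest value $\Sigma^*$ of $\Sigma=\sum_j(\eta_j-\zeta_j)$. Sort both vectors increasingly, which preserves $\eta^*\le\zeta^*$.

There is an index $i$ such that $\eta_i^*<\zeta_i^*$ and at least one of these two numbers lies in $(0,2\pi)$. Otherwise every unequal pair would be $(0,2\pi)$. The ordering would then force both points to be vertices, contrary to the hypothesis.

Freeze the coordinates equal to $0$ or $2\pi$. Let the others vary in a small closed ball, subject to $\eta\le\zeta$, and put
$$
\psi=\Sigma-\Sigma^*-|\eta-\eta^*|^2-|\zeta-\zeta^*|^2,\qquad \Lambda=S(\eta)-S(\zeta)+\epsilon e^{M\psi}.
$$
The function $\psi$ is symmetric in any coordinates that coincide in $\eta^*$, and likewise for $\zeta^*$. Hence $\mathcal L_i\psi$ is continuous near the center, whether $\mathcal L_i$ acts on $\eta$ or on $\zeta$. At the center $\partial_i\psi=\pm1$. For large $M$ we therefore have, in a neighborhood independent of $\epsilon$,
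$$
(\mathcal L_i+b_i\partial_i)\Lambda>0.\tag{9}
$$
This holds in the variables $\eta$ if $\eta_i$ is free, and in the variables $\zeta$ if $\zeta_i$ is free.

By $(*)$, for small $\epsilon$ the function $\Lambda$ has a maximizer $(\eta,\zeta)$ arbitrarily close to the center. We may sort it, since sorting only permutes coordinates that coincide at the center. We still have $\eta_i<\zeta_i$.

Let $C$ be the set of indices with $0<\eta_j=\zeta_j<2\pi$. The first derivatives of $\Lambda$ vanish in all free coordinates with $j\notin C$, while
$$
\partial_{\eta_j}\Lambda=-\partial_{\zeta_j}\Lambda=:q_j\ge0\qquad(j\in C).
$$
By the ordering, no $\eta_j$ with $j\in C$ lies strictly between $\eta_i$ and $\zeta_i$. If it equals either endpoint, symmetry gives $q_j=0$. Thus
$$
r(s)=\sum_{j\in C,\ q_j>0}\frac{q_j}{X(s)-X(\eta_j)}
$$
is continuous and nonincreasing on $[\eta_i,\zeta_i]$. Also $r(0)=r(2\pi)=0$.

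Suppose $\eta_i$ is free. Then $\partial_{\eta_i}\Lambda=0$ and $\partial_{\eta_i}^2\Lambda\le0$. If $\eta_j=\eta_i$, raising $\eta_i$ while lowering $\eta_j$ respects the constraint, so $(\partial_{\eta_i}-\partial_{\eta_j})^2\Lambda\le0$. Inequality (9) now gives
$$
0<-\theta X'(\eta_i)\,r(\eta_i).
$$
If $\zeta_i$ is free, the same argument, lowering $\zeta_i$ and raising $\zeta_j$, gives $0<\theta X'(\zeta_i)\,r(\zeta_i)$.

In all cases $r(\eta_i)\le0\le r(\zeta_i)$, with at least one inequality strict. This contradicts the monotonicity of $r$. ∎

Applying the lemma to $\pm S$ shows that a solution with zero drift is determined by its values at the vertices.

### B. Zeros of the dual function

We now prove the following statement.

**Proposition.** *For every $\eta\in\mathbb R^n$, the function $F_n(\eta;z)$ generates a Bernoulli law, and each $p_k(\eta)$ is nondecreasing in each $\eta_j$.*

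By quasi-periodicity it suffices to consider the cube.

*Polynomial dependence on $z$.* By (7) and (8), $F_n$ is a solution with zero drift. It equals $z^k$ at a vertex with $k$ coordinates equal to $2\pi$. Interpolate it in $z$ through $n+1$ points of the unit circle. By uniqueness, the interpolating polynomial has real coefficients and agrees with $F_n$ on the whole circle. This extends $F_n$, together with (7) and (8), to all complex $z$. In particular,
$$
F_n(\eta;1)=1,\qquad F_1(\eta;z)=1+(z-1)\frac{\eta}{2\pi}.
$$

We show by induction on $n$ that $F_n\ne0$ for $z\notin(-\infty,0]$. On the boundary of the cube this follows from (8). Let $U$ be the set of $z$ in the cut plane for which $F_n(\cdot;z)$ has no zero in the cube. This set is open, contains $1$, and is invariant under conjugation. We must show that it is closed in the cut plane.

*Monotonicity of the phase.* Let $z\in U$ with $\operatorname{Im}z\ge0$. Let $S$ be the continuous argument of $F_n$ with $S(0)=0$. The imaginary part of $\mathcal L_iF_n/F_n=0$ shows that $S$ is a solution with drift $b_i=2\partial_i\log|F_n|$.

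By (8) and continuity, $S(\eta',2\pi)-S(\eta',0)$ is constant. At $\eta'=0$, the formula for $F_1$ shows that it equals $\arg z$. The vertex values of $S$ are thus $k\arg z$, and the lemma shows that $S$ is nondecreasing. Hence
$$
\frac{F_n(\eta;z)}{F_{n-1}(\eta';z)}\in\big\{Re^{\mathrm is}:\ R\ge0,\ 0\le s\le\arg z\big\}.\tag{10}
$$

*Closedness.* Let $z$ be a limit of such points in the cut plane. Then (10) persists, with $\arg z<\pi$. Suppose that $F_n(\cdot;z)$ has zeros. They form a compact subset of the open cube, so we can choose a zero $\eta^*$ with the largest coordinate sum.

By (10), near $\eta^*$ the values of $F_n$ lie in a closed sector of opening less than $\pi$. For a suitable real $s_0$, the function $G=\operatorname{Re}(e^{-\mathrm is_0}F_n)$ is therefore nonnegative there and vanishes only at zeros of $F_n$.

Put $\psi=\sum_j(\eta_j-\eta_j^*)-|\eta-\eta^*|^2$. For large $M$, we have $\mathcal L_1(-G+\epsilon e^{M\psi})>0$ near $\eta^*$. By $(*)$, for small $\epsilon$ this function has a local maximum close to $\eta^*$, where $\mathcal L_1$ of it is nonpositive. This contradiction shows that $U$ is the whole cut plane.

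*The parameters.* We can now write $F_n=\prod_{k=1}^n(1-p_k+p_kz)$ with $1\ge p_1\ge\dots\ge p_n\ge0$. The $p_k$ are continuous in $\eta$, so $S=\sum_k\arg(1-p_k+p_kz)$. For all but finitely many $R>0$,
$$
S\to\pi\,\#\{k:\ p_k>1/(1+R)\}\qquad\text{as } z\to-R+\mathrm i0 .
$$
Since $S$ is nondecreasing in $\eta$, so is each $p_k$. This proves the proposition.

### C. The infinite gas

We now prove Theorem 1. Fix $z$ on the unit circle. Appendix B shows that
$$
\langle|H_N(y,T)|\rangle\le|y|+\sqrt{2DT}.\tag{11}
$$
So (6) tends to $1$ as $(y,T)\to0$, uniformly in $N$. It follows that $m_\lambda$ and $v_\lambda$ are tight under $w$. So is $N^{-1}\sum_i|\lambda_i|$, which is at most $|m_\lambda|+2v_\lambda$.

Let $\kappa^\pm$ be the Young diagrams formed by the positive and negative parts of $\lambda-\alpha$. We use the theorem of Okounkov and Olshanski [17, Theorem 1.1]. Suppose that the row lengths, column lengths and sizes of $\kappa^\pm$, divided by $N$, tend to finite limits $a_i^\pm$, $b_i^\pm$ and $\delta^\pm$. Put $\gamma^\pm=\delta^\pm-\sum_i(a_i^\pm+b_i^\pm)\ge0$. Then, for each fixed $n$ and uniformly in $\eta$,
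$$
\Omega_\lambda(\eta_1,\dots,\eta_n,0,\dots,0)\to\prod_{j=1}^nf(\eta_j),
$$
where, with $u=e^{\mathrm i\eta}$,
$$
f(\eta)=e^{\mathrm i\alpha\eta}\prod_\pm e^{\gamma^\pm(u^{\pm1}-1)}\prod_i\frac{1+b_i^\pm(u^{\pm1}-1)}{[1-a_i^\pm(u^{\pm1}-1)/\theta]^\theta}.\tag{12}
$$
This is the characteristic function of a law with mean $m=\alpha+\delta^+-\delta^-$ and variance
$$
v=\sum_\pm\Big[\gamma^\pm+\sum_ib_i^\pm(1-b_i^\pm)+\sum_ia_i^\pm(1+a_i^\pm/\theta)\Big].
$$
Clearly $m_\lambda\to m$. Also $v_\lambda\to v$. To see this, note that $\sum_{i<j}(\lambda_i-\lambda_j)=\sum h(N-h)$, summed over the column lengths $h$ of both diagrams. The $i$th rows and columns are $O(N/i)$, so the normalized sums of their squares converge.

By tightness and Skorokhod's representation, every subsequence of $N$ has a further subsequence along which these hypotheses hold almost surely. Write $\mathsf E$ for the average over the random limit $f$. By (8), $F_n(\eta)=F_N(\eta,0,\dots,0)$. Bounded convergence gives
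$$
F_n(\eta;z)=\mathsf E\prod_{j=1}^nf(\eta_j),\qquad \langle z^{H_N(y,T)}\rangle\to\mathsf E\,e^{2\pi\mathrm iym-2\pi^2Tv}.\tag{13}
$$

Let $\eta^{(K)}\in\mathbb R^{2K}$ have $K$ coordinates equal to each of
$$
\epsilon_\pm=\frac{\pi y}K\pm\pi\sqrt{\frac{2T}K}.
$$
Taylor expansion gives $[f(\epsilon_+)f(\epsilon_-)]^K\to e^{2\pi\mathrm iym-2\pi^2Tv}$. Hence the limit in (13) does not depend on the subsequence, and
$$
\lim_{N\to\infty}\langle z^{H_N(y,T)}\rangle=\lim_{K\to\infty}F_{2K}(\eta^{(K)};z).\tag{14}
$$

By (11) and (14), $H_N$ converges in law, and the limit $H$ is a weak limit of Bernoulli laws. Appendix B shows that $H$ has Gaussian tails. Appendix C shows that such a limit is itself a Bernoulli law, and that the parameters converge.

Since $\eta^{(K)}$ increases with $y$, each $p_k(y,T)$ is nondecreasing in $y$. It is continuous by Appendix C and the bound $\mathrm{Prob}[H_N(y,T)\ne H_N(y',T)]\le|y-y'|$.

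It remains to find the limits as $y\to\pm\infty$. Appendix B gives $\langle|H-y|\rangle=O(\sqrt{\log|y|})$ at fixed $T$. Thus $\langle H\rangle\sim y$ and, by the Berry–Esseen theorem, $\operatorname{Var}H=o(|y|)$. If $p_k\le1-\delta$ for all $y$, we would have
$$
\operatorname{Var}H\ge\delta\sum_{j\ge k}p_j\ge\delta(\langle H\rangle-k+1),
$$
a contradiction. So $p_k\to1$ as $y\to\infty$, and symmetrically $p_k\to0$ as $y\to-\infty$.

Finally, at $y=0$ the sum (6) is real, so the law is symmetric. Uniqueness of the parameters gives $p_{1-k}=1-p_k$, and (3) follows. This completes the proof of Theorem 1.

## V. Long-time behavior

### A. Decay of the generating function

We first show that, for fixed $|\alpha|<\frac12$,
$$
\langle z^J\rangle=\mathsf E\,e^{-2\pi^2Tv}\asymp T^{-4\alpha^2/\beta}\qquad(T\to\infty).\tag{15}
$$
The idea is to compare time $T$ with a ring of size $n\asymp T$.

By (J5), the weight of $\lambda=(x,\dots,x)$ in $n$ variables is
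$$
W_n(x)=\prod_{k=0}^{n-1}\bigg[\frac{\Gamma(1+\theta k)^2}{\Gamma(1+\theta k+x)\Gamma(1+\theta k-x)}\bigg]^2 .
$$
Stirling's formula gives $W_n(\alpha)\asymp n^{-4\alpha^2/\beta}$. Replacing $x\ge-\frac12$ by $x+1$ multiplies the $k$th factor by $(\theta k-x)^2/(1+\theta k+x)^2\le1$. Since $W_n$ is even and $\sum_jW_1(\alpha+j)=1$, we get
$$
\sum_{j\in\mathbb Z}W_n(\alpha+j)\le W_n(\alpha)/W_1(\alpha).\tag{16}
$$
By (13), $W_n(\alpha+j)=\mathsf E A_j$, where
$$
A_j=\int\prod_{i=1}^nf(\eta_i)e^{-\mathrm i(\alpha+j)\eta_i}\,d\mu_n .
$$
The product $\prod_if(\eta_i)$ is a convex combination of the $\Omega_\lambda$ [17, Theorem 1.3], and $A_j\ge0$ is one of its coefficients.

*Upper bound on $A_0$.* By (J1), $A_0$ is at most the ordinary Fourier coefficient of $e^{\mathrm i\alpha\sum\eta_i}$ in this product. Hence $A_0\le\big(\frac1{2\pi}\int_0^{2\pi}|f|\big)^n$. A factor of (12) that contributes $v'$ to the variance has squared modulus at most $[1+2v'(1-\cos\eta)/\theta]^{-\theta}$. Multiplying, $|f|^2$ obeys the same bound with $v$ in place of $v'$. Thus $A_0\le e^{-c_1n\min(v,1)}$ for some $c_1(\theta)>0$, and
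$$
W_n(\alpha)\le\mathsf E\,e^{-c_1nv}+e^{-c_1n}.\tag{17}
$$

*Lower bound on one $A_j$.* Apply $1+b(u-1)=u[1+(1-b)(u^{-1}-1)]$, or its conjugate, to the finitely many factors with $b>\frac12$. This writes
$$
f=e^{\mathrm i(\alpha+j)\eta}f_+(u)f_-(u^{-1}),
$$
where $f_\pm$ are one-sided products of the form in (12) with all $b\le\frac12$. Each product $\prod_if_\pm(u_i)$ is again a nonnegative combination of Jack polynomials. It contains no negative powers, and its constant term is $f_\pm(0)^n$. Orthogonality gives
$$
A_j\ge[f_+(0)f_-(0)]^n\ge e^{-4nv},
$$
where we used $1-b\ge e^{-4b(1-b)}$ and $(1+a/\theta)^{-\theta}\ge e^{-a}$. With (16),
$$
\mathsf E\,e^{-4nv}\le W_n(\alpha)/W_1(\alpha).\tag{18}
$$

Taking $n=\lceil2\pi^2T/c_1\rceil$ in (17) and $n=\lfloor\pi^2T/2\rfloor$ in (18) proves (15).

### B. Transfer probabilities and higher cumulants

Put $q=4\sin^2\pi\alpha$. Combining (3) and (15),
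$$
\int_0^1\frac{-\log[1-qp(1-p)]}{2p(1-p)}\,\nu_T(dp)\to2\pi^2\alpha^2\qquad(0<q<4).
$$
The integrand is continuous on $[0,1]$ and at least $q/2$, so the masses of $\nu_T$ are bounded. The classical series for the squared arcsine gives
$$
2\pi^2\alpha^2=\sum_{k\ge1}\frac{q^k}{k^2\binom{2k}k}=\sum_{k\ge1}\frac{q^k}{2k}\int_0^1[p(1-p)]^{k-1}dp .
$$
Every limit point of $\nu_T$ therefore has the same moments of $p(1-p)$ as Lebesgue measure. It is also symmetric under $p\to1-p$, so it is Lebesgue measure.

The cumulants of a single Bernoulli variable satisfy $C_1(p)=p$ and $C_n=p(1-p)C_{n-1}'$. Since $J$ and $H(0,T)$ have the same law, for $n\ge2$ we obtain
$$
\frac{\pi^2\beta}{2\log T}\langle J^n\rangle_c=\int C_{n-1}'\,d\nu_T\to C_{n-1}(1)-C_{n-1}(0).
$$
The limit is $1$ for $n=2$ and $0$ for $n\ge3$, which proves (4).

For any sum of independent Bernoulli variables with variance $\sigma^2$, the point probabilities differ from the matching Gaussian density by at most a universal constant times $\sigma^{-2}$ (see [18]). This gives (5) and completes the proof of Theorem 2.

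The factorization also constrains finite times. For instance, $C_6=s(1-30s+120s^2)$ with $s=p(1-p)\le\frac14$. Hence
$$
|\langle J^6\rangle_c|\le\langle J^2\rangle\qquad\text{for all }T\ge0,\ \beta>0 .
$$

## VI. Conclusions

In the infinite equilibrium Dyson gas, the current over a fixed time interval is distributed as a sum of independent single-particle transfers, for every $\beta>0$. At long times, the number of transfer probabilities in a fixed interval $[a,b]\subset(0,1)$ is asymptotic to
$$
\frac{2\log T}{\pi^2\beta}\int_a^b\frac{dp}{p(1-p)} .
$$
The interaction enters this density only through the prefactor. The higher cumulants grow more slowly than the variance, so the second formula in (1) fails for this gas for every $m\ge2$.

The limit $N\to\infty$ is essential to our proof, through (14). We do not know whether the equilibrium current factorizes on a finite ring or in a finite trap for general $\beta$. Nor do we have a formula for the individual $p_k$. It would be interesting to find a natural self-adjoint operator having them as eigenvalues.

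## Appendix A: Derivation of the governing equations

### 1. A recursion for the coefficients

Let $\mathcal P$ be the span of the waves $e^{\mathrm i\nu\cdot\eta}$ with $\nu\in(\mathbb Z+\alpha)^n$, equipped with the scalar product $(\cdot,\cdot)$ of $\mu_n$. Operators having an adjoint on $\mathcal P$ extend to formal series by duality. Put $\vartheta_j=-\mathrm i\partial_j$, let $\sigma_{jn}$ exchange $\eta_j$ and $\eta_n$, and define the Cherednik operator
$$
\mathcal D=\vartheta_n+\theta\sum_{j<n}\frac{u_n}{u_n-u_j}(1-\sigma_{jn}).
$$

The nonsymmetric Jack polynomials, multiplied by $e^{\mathrm i\alpha\sum\eta_j}$, form an orthogonal basis $E_\nu$ of $\mathcal P$ [12, 19]. Let $\lambda$ be the decreasing rearrangement of $\nu$, let $i$ be the first index with $\lambda_i=\nu_1$, and put $\nu'=(\nu_2,\dots,\nu_n,\nu_1+1)$. Then:

- $E_\nu(0)>0$, and the average of $E_\nu$ over permutations is $E_\nu(0)\Omega_\lambda$;
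- $E_{\nu'}(\eta)=u_nE_\nu(\eta_n,\eta_1,\dots,\eta_{n-1})$;
- $\mathcal DE_{\nu'}=(c+\ell_i)E_{\nu'}$. In particular, $\mathcal D$ is symmetric.

For complex $s$, define
$$
\mathcal A_s=(\mathcal D+s)^2-(\mathcal D+1-2c-s)^2u_n .
$$
For a symmetric series $\Psi=\sum_\lambda d_\lambda C_\lambda\Omega_\lambda$, the listed properties give
$$
(\mathcal A_s\Psi,E_{\nu'})=E_\nu(0)\big[(c+s+\ell_i)^2C_{\lambda+e_i}-(c+s-1-\ell_i)^2C_\lambda\big],
$$
where $\lambda+e_i$ raises the $i$th entry by one. Thus $\mathcal A_s\Psi=0$ is a first-order recursion. It is solved by
$$
\Psi_{n,s}=\sum_\lambda d_\lambda\prod_i\big[\Gamma(c+s+\ell_i)\Gamma(c+s-\ell_i)\big]^{-2}\,\Omega_\lambda .
$$
For nonreal $s$ the coefficients of the recursion never vanish, so the solution is unique up to a constant. Note that $F_n=\Psi_{n,0}/\Psi_{n,0}(0)$.

Direct computation gives
$$
(\mathcal D+1-2c)u_n=u_n\Big[\vartheta_n+\theta\sum_{j<n}\frac{u_j}{u_n-u_j}(1-\sigma_{jn})\Big].
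$$
Hence on symmetric functions $\mathcal A_s$ is the case $i=n$ of
$$
\mathcal A_{s,i}=(\vartheta_i+s)^2-u_i(\vartheta_i-s)^2+\theta\sum_{j\ne i}\frac{u_i(1-u_j)}{u_i-u_j}(\vartheta_i-\vartheta_j).\tag{A1}
$$
By symmetry, all these operators annihilate $\Psi_{n,s}$. Moreover, $\mathcal A_{0,i}=-(1-u_i)\mathcal L_i$.

### 2. Boundary conditions

For $k\in\mathbb Z$, let $\mathcal B^k$ consist of the series $\sum a_\lambda\Omega_\lambda$ with $\sum|a_\lambda|(1+\max_i|\lambda_i|)^k<\infty$. By (J1), its elements are $C^k$ functions when $k\ge0$.

By (J2), $d_\lambda=O\big(\prod_i(1+|\ell_i|)^{2\theta(n-1)}\big)$. The reflection and Stirling formulas then show that the coefficients of $\Psi_{n,s}$ are
$$
O\Big(\prod_i(1+|\ell_i|)^{-2-4\operatorname{Re}s}\Big),
$$
locally uniformly in $s$. Thus $\Psi_{n,s}(\eta)$ is analytic in $s$ for $\operatorname{Re}s>-\frac14$, and $\Psi_{n,s}\in\mathcal B^2$ for $\operatorname{Re}s>\frac14$.

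Take $n\ge2$ and a nonreal $s$ with $\operatorname{Re}s>\frac14$. The equations then hold pointwise. For $i<n$, the term $j=n$ in (A1) vanishes at $\eta_n=0$. The restriction of $\Psi_{n,s}$ lies in $\mathcal B^2$ by (J4), and it solves the system in $n-1$ variables. Uniqueness gives
$$
\Psi_{n,s}(\eta',0)\,\Psi_{n-1,s}(0)=\Psi_{n,s}(0)\,\Psi_{n-1,s}(\eta').
$$
Continuation to $s=0$ proves the first relation in (8), which for $n=1$ is just the normalization. The second follows by quasi-periodicity.

### 3. Smoothness

Say that an operator has order $r$ if it maps $\mathcal B^k$ to $\mathcal B^{k-r}$ for every $k$. The operator $\partial=\sum_i\partial_i$ has order one. By the Pieri rule, multiplication by a symmetric trigonometric polynomial $h$ has order zero and shifts $\lambda$ by a bounded amount. Hence $[\mathcal G,h]$ has order one, and so does
$$
\nabla h\cdot\nabla=\tfrac12\big([\mathcal G,h]-(\mathcal Gh)\big).
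$$
Since $\mathcal E_\lambda\ge\sum\lambda_i^2$, the condition $\mathcal G\Psi\in\mathcal B^{k-1}$ implies $\Psi\in\mathcal B^{k+1}$.

Put $\omega=\prod_j(1-\cos\eta_j)$. Multiply $\mathcal A_{0,i}F_n=0$ by the trigonometric polynomial $\omega/(1-u_i)$ and sum over $i$. Using
$$
\frac{2X'(\eta_i)}{X(\eta_i)-X(\eta_j)}=\cot\frac{\eta_i-\eta_j}2-\cot\frac{\eta_i}2,
$$
we obtain the identity of formal series
$$
\omega\,\mathcal GF_n=VF_n,\qquad V=\tfrac\theta2\big[n\,\nabla\omega\cdot\nabla-(\partial\omega)\,\partial\big].
$$

Suppose that $\omega^jF_n\in\mathcal B^k$, and write
$$
\mathcal G(\omega^{j+2}F_n)=\omega^{j+1}\tilde VF_n+(\mathcal G\omega^{j+2})F_n,\qquad \tilde V=V+2(j+2)\nabla\omega\cdot\nabla .
$$
The first term equals $\omega\tilde V(\omega^jF_n)-j(\tilde V\omega)\,\omega^jF_n$. The polynomial $\mathcal G\omega^{j+2}$ is divisible by $\omega^j$. The right side therefore lies in $\mathcal B^{k-1}$, and $\omega^{j+2}F_n\in\mathcal B^{k+1}$.

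Starting from $F_n\in\mathcal B^0$, we conclude that $F_n$ is smooth wherever $\omega\ne0$, including at coinciding angles. The weak identities $\mathcal A_{0,i}F_n=0$ extend by density to smooth test functions. Testing against functions supported in the open cube gives (7) pointwise.

## Appendix B: Bounds on the current

Let $\Delta$ be the displacement in time $T$ of a uniformly chosen particle on the ring. The dynamics is stationary and reversible. The Lyons–Zheng decomposition [20] writes $\Delta$ as half the difference of a forward and a backward martingale, each Gaussian with variance $2DT$. By the Cauchy–Schwarz inequality,
$$
\langle e^{s\Delta}\rangle\le e^{DTs^2},\qquad\langle\Delta^2\rangle\le2DT.\tag{B1}
$$

The variable $H_N$ counts particles going from $(0,\infty)$ to $(-\infty,y]$, minus those going from $(-\infty,0]$ to $(y,\infty)$. By translation invariance, the mean number going from $(a,\infty)$ to $(-\infty,y]$ is $\langle(y-a-\Delta)_+\rangle$. With its mirror image, this gives $\langle|H_N|\rangle\le\langle|y-\Delta|\rangle$, which proves (11).

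Up to sign, $H_N(y,T)-H_N(0,T)$ is an equilibrium count in an interval of length $|y|$. Its variance is at most $C_\beta\log(2+|y|)$, uniformly in $N$ [21]. Together with (11) at $y=0$ and Fatou's lemma, this gives the bound on $\langle|H-y|\rangle$ used in Sec. IV C.

For the tails, suppose that $H_N\ge k$. Then either some particle goes from $(k/2,\infty)$ to $(-\infty,y]$, or $(0,k/2]$ initially contains at least $k$ particles. By (B1), the first event has probability at most $e^{-c_2k^2}$ for large $k$, with some $c_2>0$.

For the second event, the equilibrium configuration converges to $\mathrm{Sine}_\beta$ at unit density [22]. The empirical density of that process in an interval of length $L$ obeys a large deviation principle with speed $L^2$, whose good rate function vanishes only at the mean density [23]. So the second event obeys a bound of the same form in the limit $N\to\infty$. The event $H_N\le-k$ is treated symmetrically. For some $c_3(\beta,y,T)>0$ and all large $k$, we obtain
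$$
\mathrm{Prob}(|H|\ge k)\le e^{-c_3k^2}.\tag{B2}
$$

## Appendix C: Limits of Bernoulli laws

Suppose that Bernoulli laws converge weakly to a law satisfying (B2). We show that the limit is a Bernoulli law and that each $p_k$ converges to the corresponding parameter.

A Bernoulli law with variance $\sigma^2$ satisfies $|\langle e^{\mathrm isH}\rangle|\le e^{-(1-\cos s)\sigma^2}$. The variances along the sequence are therefore bounded, and by tightness so are the means. If $k_0$ is the last index with $p_{k_0}>\frac12$, then
$$
|\langle H\rangle-k_0|\le\sum_{k>k_0}p_k+\sum_{k\le k_0}(1-p_k)\le2\sigma^2 .
$$
Thus $k_0$, $\sum_{k\ge1}p_k$ and $\sum_{k\le0}(1-p_k)$ are bounded. By monotonicity, $p_k$ and $1-p_{-k}$ are $O(1/k)$ for $k\ge1$, uniformly along the sequence.

Pass to a subsequence along which every $p_k$ and both sums converge. The generating functions then converge to a product (2) multiplied by $e^{a(z-1)+b(z^{-1}-1)}$, with $a,b\ge0$. A nonzero Poisson factor would give a tail of at least $e^{-O(k\log k)}$, contradicting (B2). Hence $a=b=0$. Uniqueness of the parameters gives convergence along the whole sequence.
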